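# Ranking Forests of One-Feature Trees Are Universal

Claude

*Autonomous unpublished manuscript*

**Abstract**—The algorithm RANKING FOREST combines ranking trees through a median in the sense of Kendall τ. This paper determines which rankings such a median can express when each tree reads few features. We show that, if the input has $q\ge2$ coordinates with continuous marginal distributions, every ranking of the input space is approximated arbitrarily well by all medians of a suitable forest of $2q$ trees, each reading a single coordinate. The number $2q$ is optimal. With $4q$ trees, polynomial size suffices for any rule that selects, with a margin, the largest of polynomially many additive step functions. A converse holds for approximate medians. On the parity model, a median of $4q$ one-feature trees of polynomial size is thus almost perfect, while an average of trees of any depth needs $2^{\Omega(\sqrt q)}$ leaves to beat chance by a constant. These are representation results: the trees are constructed from the target ranking and the input distribution.

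**Index Terms**—Bipartite ranking, AUC criterion, ranking trees, Kendall median, feature randomization, universal approximation, superposition.

## 1 INTRODUCTION

A random forest [1] averages its trees. If every tree reads one feature, the averaged score is additive, and no number of trees will make it capture an interaction such as the exclusive or. The RANKING FOREST method of Clémençon [2], developed with Depecker and Vayatis in [3], aggregates differently. It grows ranking trees by a version of TREERANK [4] with randomized features, and returns a ranking whose total Kendall distance to the trees is minimal.

The guarantee given in [2] says that, under a noise condition, a median of consistent scoring rules is consistent. An analogous statement for ranking median regression appears in [5]. Such results are silent when feature restrictions make every tree inaccurate. Yet the experiments of [2] show gains from aggregating trees built on few features at a time. That paper suggests that aggregation may recover level sets which simple trees approximate poorly, and it prefers the median to an average of scores. This raises a basic question: which rankings can a median of simple trees produce, and are there more of them than an average can produce?

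We prove that, for inputs with continuous marginals, a median of one-feature trees can approximate *every* ranking. The number of trees need not grow with the accuracy or with the complexity of the target. Two trees per feature suffice, and fewer do not in general. The statement resembles Kolmogorov's superposition theorem [6], although it is approximate. The inner functions are $2q$ univariate step functions, and the outer operation is always Kemeny's rule [7]. We also identify, up to polynomial factors, what forests of one-feature trees of a given size can express robustly. An exponential separation between medians and averages follows.

The closest earlier constructions belong to voting theory. McGarvey [8] realized any majority relation with pairs of almost opposite voters. Dwork, Kumar, Naor and Sivakumar [9] encoded arbitrary digraphs with four voters by adding auxiliary alternatives, and hardness of Kemeny's rule has recently been established for three voters [10], [11]. We borrow the use of opposite voters and of auxiliary alternatives, as well as the classical representation of interval containment by two linear orders [12]. In those works a voter can place each alternative individually, so producing a prescribed ranking is trivial. A one-feature tree can only move whole slabs of the input space, and the slabs moved by different trees cross one another. The new step is to use these crossings to coordinate trees that share no feature. To our knowledge, no universal approximation theorem was available for this form of aggregation.

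Section 2 fixes the notation. The representation theorems are stated in Section 3, and medians are compared with averages in Section 4. Section 5 discusses the scope of the results. All proofs are in the Appendices.

## 2 BACKGROUND AND PRELIMINARIES

### 2.1 Bipartite Ranking

Let $X=(X^{(1)},\dots,X^{(q)})$ have distribution $\mu$ on $\mathbb R^q$, with $q\ge2$, and let $Y\in\{-1,+1\}$. Set $\eta(x)=\mathbb P\{Y=+1\mid X=x\}$ and $p=\mathbb P\{Y=+1\}\in(0,1)$. The pair $(X',Y')$ is an independent copy of $(X,Y)$. A *scoring function* is a measurable map $s:\mathbb R^q\to\mathbb R$. With
$$\varphi(a,b)=\mathbb I\{a>b\}+\tfrac12\mathbb I\{a=b\},$$
the area under its ROC curve is $\mathrm{AUC}(s)=\mathbb E[\varphi(s(X),s(X'))\mid Y=+1,Y'=-1]$. The maximum $\mathrm{AUC}^*$ is attained by $\eta$.

We measure the failure of $s$ to reproduce a target scoring function $t$ by
$$D(s\mid t)=\mathbb P\{t(X)<t(X'),\ s(X)\ge s(X')\}.$$
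Clearly $D(s\mid t)\le D(s\mid t_0)+D(t_0\mid t)$ for every $t_0$. The usual expression for the AUC deficit gives
$$\mathrm{AUC}^*-\mathrm{AUC}(s)=\frac{\mathbb E[(\eta(X')-\eta(X))_+\,\varphi(s(X),s(X'))]}{p(1-p)}\le\frac{D(s\mid\eta)}{p(1-p)}.\tag{1}$$

In the *parity model*, $X$ is uniform on $[0,1]^q$, and $Y=+1$ exactly when an odd number of coordinates exceed $1/2$. There $p=1/2$ and $\mathrm{AUC}^*=1$, while every function of fewer than $q$ coordinates has AUC equal to $1/2$.

### 2.2 Ranking Trees and Their Medians

A *ranking tree* is a scoring function that is constant on each box of a finite partition obtained by recursive axis-parallel cuts. Its *size* is the number of boxes. The boxes may be ranked in any order, as in [2], where a split may produce unions of boxes. A tree *reads* the coordinates on which it depends. A *one-feature tree* is thus a step function of one coordinate.

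The probabilistic Kendall distance of [2], including its convention for ties, is
$$d(s,s')=\tfrac12\,\mathbb E\big|\operatorname{sgn}(s(X)-s(X'))-\operatorname{sgn}(s'(X)-s'(X'))\big|.$$
If $t(X)$ has a continuous distribution, then $d(s,t)\le2D(s\mid t)$.

**Definition 2.1** (MEDIANS.) *For a forest $\Sigma=(T_1,\dots,T_B)$, let $\Delta_\Sigma(s)=B^{-1}\sum_bd(s,T_b)$. A scoring function $s$ is a $\beta$-median if $\Delta_\Sigma(s)\le\Delta_\Sigma(s')+\beta$ for every scoring function $s'$. A median is a $0$-median.*

The *cells* of $\Sigma$ are the level sets of the map $(T_1,\dots,T_B)$. The following elementary lemma shows that our medians are obtained by ranking cells, as in RANKING FOREST. Its last assertion is the Pareto property of Kemeny's rule.

**Lemma 2.2** *Every forest has a median, and every median $s$ is almost everywhere constant on each cell. If two cells $C,C'$ of positive mass satisfy $T_b(C)\le T_b(C')$ for all $b$, then $s(C)\le s(C')$.*

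## 3 THE EXPRESSIVE POWER OF RANKING FORESTS

### 3.1 Two Trees per Feature

Our main result allows each tree to read $q_0$ features. The essential case is $q_0=1$.

**Theorem 3.1** (UNIVERSALITY.) *Assume that $\mu$ has continuous marginals, and let $1\le q_0<q$. For every scoring function $t$ and every $\varepsilon>0$, there is a forest of $2\lceil q/q_0\rceil$ ranking trees, each reading at most $q_0$ features, all of whose medians satisfy*
$$D(s\mid t)\le\varepsilon.$$
*In particular, whatever $\eta$, there are $2q$ one-feature trees all of whose medians satisfy $\mathrm{AUC}(s)\ge\mathrm{AUC}^*-\varepsilon$.*

No smoothness of $t$ and no independence of the features is required. The number of trees is optimal whenever $q_0$ divides $q$.

**Theorem 3.2** (OPTIMALITY.) *In the parity model, let $1\le q_0<q$. If a forest has fewer than $2q/q_0$ trees, each reading at most $q_0$ features, then all its medians have AUC at most $7/8$.*

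### 3.2 Forests of Polynomial Size

The trees built for Theorem 3.1 are very large. With twice as many trees, their size can be controlled through the following class of rules.

**Definition 3.3** (WINNER-TAKE-ALL RULES.) *Let $K\ge2$, $m\ge1$, $\gamma\in(0,1]$ and $\alpha\ge0$. A scoring function $t:\mathbb R^q\to\{1,\dots,K\}$ is a winner-take-all rule of type $(K,m,\gamma,\alpha)$ if there are additive functions*
$$f_r(x)=\sum_{j=1}^qf_{r,j}(x^{(j)}),\qquad |f_{r,j}|\le1,\qquad 1\le r\le K,$$
*with the following properties.*

1. *For each $j$, the functions $f_{r,j}$ are constant on the pieces of a common partition of $\mathbb R$ into at most $m$ intervals.*
2. *Outside a set of $\mu$-measure at most $\alpha$, we have $f_{t(x)}(x)\ge f_r(x)+\gamma$ for all $r\ne t(x)$.*

For instance, any strict ranking of a partition into $K$ boxes has type $(K,2K+1,1,0)$. It suffices to let $f_{r,j}$ be the indicator of the $j$-th side of the $r$-th box.

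**Theorem 3.4** (POLYNOMIAL SIZE.) *There is an absolute constant $c$ with the following property. Assume that $\mu$ has continuous marginals. Let $t$ have type $(K,m,\gamma,\alpha)$, let $\varepsilon\in(0,1)$, and put $Q=(qKm/(\gamma\varepsilon))^c$. Then there is a forest of $4q$ one-feature trees of size at most $Q$, all of whose $1/Q$-medians satisfy*
$$D(s\mid t)\le4\alpha+\varepsilon.$$

**Theorem 3.5** (CONVERSE.) *Let $\mu$ be arbitrary, and consider a forest of $B$ one-feature trees of size at most $L$. For every $K\ge2$, it has a $1/K$-median which is a winner-take-all rule of type $(K,BL,\gamma,2K^2L\gamma)$ for every $\gamma\in(0,1]$.*

Say that a forest approximates a target *robustly* if all its $\beta$-medians approximate it, for some inverse polynomial $\beta$. For continuous marginals, the two theorems show that the targets robustly approximated by forests of one-feature trees of polynomial total size are exactly those approximated by winner-take-all rules with small $\alpha$ and polynomial $K$, $m$ and $1/\gamma$.

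**Remark 1** (ON THE MECHANISM.) *The trees come in pairs that rank a feature in opposite directions, except on a set of small mass. Their votes on two ordinary instances therefore cancel. Instances that are exceptional for two pairs at once force certain thin slabs, called markers, into a prescribed order. They also charge each ordinary instance $x$ a univariate cost $g_k(x)$ for standing above the $k$-th marker. A median then inserts $x$ where the partial sum $g_1(x)+\dots+g_k(x)$ is smallest. This minimization over positions creates the interactions.*

## 4 MEDIANS VS. AVERAGES

Mean-rank aggregation, the plug-in bagging of [2] and boosting of trees all return a linear combination of indicators of boxes, with one term per leaf. Medians can be exponentially more concise, even when the averaged trees may read all features. Below, a *product set* is a set $A_1\times\dots\times A_q$ with measurable factors.

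**Theorem 4.1** (EXPONENTIAL SEPARATION.) *Consider the parity model.*

*(i) For $\varepsilon\in(0,1)$, there are $4q$ one-feature trees of size at most $(q/\varepsilon)^{c'}$, all of whose $(\varepsilon/q)^{c'}$-medians have AUC at least $1-\varepsilon$. Here $c'$ is an absolute constant.*

*(ii) Every linear combination $s$ of $S\ge1$ indicators of product sets satisfies*
$$\mathrm{AUC}(s)\le\frac12+\frac{3+\log_2(S\sqrt q)}{\sqrt q}.$$
*Every additive scoring function has AUC at most $1/2+2/\sqrt q$.*

So far the trees have been chosen jointly. For suitable distributions, the same phenomenon occurs when each tree simply maximizes the AUC on its own feature.

**Corollary 4.2** (INDIVIDUALLY OPTIMAL TREES.) *For every $q\ge2$ and $\varepsilon\in(0,1)$, there are finitely supported distributions $P_+$ and $P_-$ of a pair $(Z,Y)\in\mathbb R^{4q}\times\{-1,+1\}$ with the following properties.*

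1. *Under both, $\mathbb P\{Y=+1\mid Z^{(b)}\}$ is strictly increasing in $Z^{(b)}$ for every $b$. The AUC-optimal tree on feature $b$ therefore ranks by that coordinate.*
2. *Every median of these $4q$ trees has AUC at least $1-\varepsilon$ under $P_+$, and at most $\varepsilon$ under $P_-$.*
3. *Under $P_+$, the bounds of Theorem 4.1(ii), increased by $\varepsilon$, hold for scoring functions on $\mathbb R^{4q}$.*

A median of individually optimal trees may thus succeed where every average of moderate size fails. It may also be almost perfectly wrong, so individual optimality alone cannot guarantee its accuracy.

## 5 CONCLUDING REMARKS

Restricting the features read by each tree limits the interactions that an average can represent. For inputs with continuous marginals, it puts no such limit on a Kendall median. The aggregation step of RANKING FOREST is therefore a source of approximation power in its own right.

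We have not shown that bootstrap replicates of TREERANK exploit this power on natural data, and the distributions of Corollary 4.2 are built for the purpose. Nor do we give an efficient algorithm for computing the medians. Two questions remain open. The first is whether $2q$ trees can achieve the polynomial size of Theorem 3.4. The second is whether such forests can be trained jointly at reasonable cost.

## APPENDIX A
## ENCODING COMPARISONS BY PAIRS OF TREES

In Appendices A and B, the features may be any $q\ge2$ measurable functions of $x$ with continuous distributions. Scoring functions remain arbitrary measurable functions of $x$. Composing each feature with its distribution function gives uniform variables $U_1,\dots,U_q$. A step function of $U_j$ is a step function of feature $j$. The converse holds almost surely, with no more steps.

A *design* consists of $V$ *views*. Each view is attached to one feature $j$ and holds a finite list of intervals of $[0,1]$ of positive length, called *zones*. Separate entries count as distinct zones, and zones may overlap. We identify a zone $I$ with the event $\{U_j\in I\}$ and write $|I|$ for its mass.

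The design also specifies numbers $w^+(I),w^-(I)\ge0$ for each zone, and numbers $w^0(I,J)\ge0$ for zones in distinct views of the same feature. The *weight* of an ordered pair of zones is
$$w(I,J)=\begin{cases}w^+(I)\,w^-(J)&\text{for different features,}\\ w^0(I,J)&\text{for different views of one feature,}\\ 0&\text{for the same view.}\end{cases}$$
For a scoring function $s$ and a finite-valued scoring function $s_0$, put
$$\underline C(s)=\sum_{I,J}w(I,J)\min(|I|,|J|)\ \mathbb E[\varphi(s(X),s(X'))\mid X\in I,\ X'\in J],$$
$$\overline C(s_0)=\sum_{I,J}w(I,J)\min_{z\in\mathbb R}\big[\mu(I\cap\{s_0\ge z\})+\mu(J\cap\{s_0\le z\})\big].\tag{2}$$
Both quantities penalize a failure to rank $I$ below $J$.

**Lemma A.1** *Let $\Lambda\ge2$ bound $q$, $V$, the number of zones and all the numbers $w^\pm,w^0$. For every $\zeta\in(0,1)$, there are $\beta>0$ and a forest with two trees per view, both reading only the feature of that view, such that*
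$$\underline C(s)\le\overline C(s_0)+\zeta$$
*for every $\beta$-median $s$ and every finite-valued $s_0$. The sizes of the trees and $1/\beta$ are bounded by a fixed polynomial in $\Lambda/\zeta$.*

*Proof.* Here $O(\cdot)$ hides factors polynomial in $\Lambda$. Let $\delta>0$ be small. For each feature, partition $[0,1]$ into $O(\delta^{-6})$ intervals of positive length at most $\delta^6$, called *bins*. Do so in such a way that every zone is a union of bins, up to a null set.

*Labels.* Independently for each bin, draw at most one of the following outcomes, where $I,J$ range over the zones of its feature:

- the *upper label* $I^+$, with probability $\delta w^+(I)$;
- the *lower label* $I^-$, with probability $\delta w^-(I)$;
- both labels $I^+$ and $J^-$, with probability $\delta^2w^0(I,J)$, for $I,J$ in distinct views.

A point $x$ inherits the labels of its $q$ bins, so it has at most one label per view. For $i=0,1,2$, let $\Omega_i$ be the set of points with exactly $i$ labels, and let $\Omega_3$ contain all other points. Let $\Omega(I,J)$ be the set of points whose labels are exactly $I^+$ and $J^-$.

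A fixed point lies in $\Omega_i$ with probability $O(\delta^i)$, and in $\Omega(I,J)$ with probability $\delta^2w(I,J)+O(\delta^3)$. Two points with no common bin have independent labels. Hence the $\mu$-measure of each of these random sets has variance at most $q\delta^6$. By Chebyshev's inequality and a union bound, we can fix labels such that, for all $i$, $I$ and $J$,
$$\mu(\Omega_i)=O(\delta^i),\qquad\mu(\Omega(I,J))=\delta^2w(I,J)+O(\delta^3).\tag{3}$$

*Trees.* Let $\iota>0$ be less than half the length of every bin. In view $v$, define two trees on a bin with midpoint $y$ by
$$(T_v,T_v')=\begin{cases}(y,\ -y)&\text{if the bin has no label in view }v,\\ (b+\iota y,\ -a-\iota y)&\text{if its label in view }v\text{ is }I^+,\\ (a+\iota y,\ -b-\iota y)&\text{if its label in view }v\text{ is }I^-,\end{cases}$$
where $a<b$ are the endpoints of $I$. Each tree gives distinct values to distinct bins. Write $x\prec_vx'$ when both trees rank $x$ strictly below $x'$. Two facts follow directly from the definition.

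(F1) Suppose that $x'$ has no label in view $v$. A point $x$ with label $I^+$ in that view is comparable with $x'$ if and only if $x'\in I$, and then $x'\prec_vx$. The same holds for the label $I^-$, with $x\prec_vx'$.

(F2) If $x\prec_vx'$, then $x$ has a lower label or $x'$ has an upper label. Indeed, $T_v+T_v'$ is positive, zero or negative according as the label in view $v$ is upper, absent or lower.

Define
$$\Phi(s)=\sum_v\mathbb E\big[\mathbb I\{X\prec_vX'\}\,\varphi(s(X),s(X'))\big].$$
A pair of points ranked oppositely by $T_v$ and $T_v'$ makes a contribution to $d(s,T_v)+d(s,T_v')$ that does not depend on $s$. Pairs in the same bin have mass at most $\delta^6$. Consequently
$$2V\Delta_\Sigma(s)=\text{constant}+4\Phi(s)+O(\delta^6).$$
Take $\beta=\delta^3$ and let $s$ be a $\beta$-median. Then
$$\Phi(s)\le\Phi(s')+O(\delta^3)\quad\text{for every }s'.\tag{4}$$

*A competitor.* Let $\Omega^+$ be the set of labelled points whose labels are all upper, and define $\Omega^-$ likewise. With $H=\max|s_0|+2$, put
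$$s'=\begin{cases}s_0&\text{on }\Omega_0,\\ \pm H+\arctan s&\text{on }\Omega^\pm,\\ \text{a minimizer }z\text{ of the }(I,J)\text{ term in (2)}&\text{on }\Omega(I,J),\end{cases}$$
and $s'=0$ on the remaining points, all of which lie in $\Omega_3$. We compare $\Phi(s')$ and $\Phi(s)$ pair by pair.

Pairs within $\Omega^+$, or within $\Omega^-$, cost the same under $s$ and $s'$. By (F2), all other pairs within $\Omega_0\cup\Omega^+\cup\Omega^-$ cost nothing under $s'$. By (3), the pairs that contain a point of $\Omega_3$, or a point of $\Omega_2$ and another labelled point, have mass $O(\delta^3)$.

It remains to consider pairs formed by a point $x\in\Omega(I,J)$ and a point of $\Omega_0$. By (F1), their cost under $s$, for fixed $x$, is
$$\int_{I\cap\Omega_0}\varphi(s(y),s(x))\,\mu(dy)+\int_{J\cap\Omega_0}\varphi(s(x),s(y))\,\mu(dy).$$
Since $\varphi(a,c)\le\varphi(a,b)+\varphi(b,c)$ and $\mu(\Omega_0)=1-O(\delta)$, this is at least
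$$\min(|I|,|J|)\ \mathbb E[\varphi(s(X),s(X'))\mid X\in I,\ X'\in J]-O(\delta).$$
The corresponding cost under $s'$ is at most the minimum in (2). Integrating over $x$ and using (3), we obtain
$$\Phi(s')-\Phi(s)\le\delta^2\big(\overline C(s_0)-\underline C(s)\big)+O(\delta^3).$$
Together with (4), this gives $\underline C(s)\le\overline C(s_0)+O(\delta)$. Choose $\delta$ equal to $\zeta$ divided by a sufficiently large fixed power of $\Lambda$. ∎

## APPENDIX B
## SIMULATING A WINNER-TAKE-ALL RULE

**Proposition B.1** *Let $t$ have type $(K,m,\gamma,\alpha)$ with respect to $q\ge2$ features with continuous distributions, and let $\varepsilon\in(0,1)$. There are $\beta>0$ and a forest with two one-feature trees per feature, all of whose $\beta$-medians satisfy $D(s\mid t)\le4\alpha+\varepsilon$. With four trees per feature, the sizes and $1/\beta$ can be bounded by a fixed polynomial in $qKm/(\gamma\varepsilon)$.*

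The second assertion is Theorem 3.4. In this appendix, $O(\cdot)$ hides factors polynomial in $q$, $K$ and $m$ only.

### B.1 Partial Sums

Put $N=(K-1)q$, and let $j(k)\in\{1,\dots,q\}$ be congruent to $k$ modulo $q$. For $k=(r-1)q+j$ with $1\le r<K$ and $1\le j\le q$, set
$$g_k=f_{r,j}-f_{r+1,j}+(2q+1)\big(\mathbb I\{j=1\}-\mathbb I\{j=q\}\big).$$
This function reads only feature $j(k)$, and $|g_k|\le2q+3$.

Let $G_k=g_1+\dots+g_k$ for $0\le k\le N$. Then $G_{(r-1)q}=f_1-f_r$ for $1\le r\le K$. If $q$ does not divide $k$, then $G_k\ge f_1+q+1\ge f_1-f_r+1$ for every $r$. Hence, outside a set of mass at most $\alpha$,
$$G_k(x)\ge\min_lG_l(x)+\gamma\quad\text{for all }k\ne(t(x)-1)q.\tag{5}$$

### B.2 Two Designs

Design I has one view per feature, and Design II has two. Let $\rho\le1$ and $\kappa\le1/m$ be reciprocals of integers, and put
$$\theta=\kappa^{3/2},\qquad A=(2N+1)(2q+3).$$
For $1\le k\le N$, define a length $\kappa_k$ and a feature $i(k)$, together with an error parameter $\omega$, as follows.

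| | $\kappa_k$ | $i(k)$ | $\omega$ |
|---|---|---|---|
| Design I | $\kappa\rho^k$ | $j(k+1)$ | $\rho+\kappa^{1/2}\rho^{-N}$ |
| Design II | $\kappa$ | $j(k)$ | $\kappa^{1/2}$ |

In both designs, $i(k)\ne i(k+1)$ and $\kappa^{1/2}\le\theta/\kappa_N\le\omega$. There are two kinds of zones, markers and slices. Numbers $w^\pm,w^0$ not specified below are zero.

*Markers.* The marker $M_k$ is an interval of length $\kappa_k$ in the first view of feature $i(k)$, with
$$w^+(M_k)=1,\qquad w^-(M_k)=k.$$
Let $\mathcal O$ be the set of points lying in at least two markers. If each $M_k$ is drawn independently and uniformly from the regular partition of mesh $\kappa_k$, the expected mass of $\mathcal O$ is at most $N^2\kappa^2$. We fix markers with $\mu(\mathcal O)\le N^2\kappa^2$.

*Slices in Design I.* For each feature $j$ and each *level* $l\in\{1,\dots,N\}$, partition $[0,1]$ into at most $2/\kappa_l$ intervals of length at most $\kappa_l$, on which all the $f_{r,j}$ are constant. These intervals are the slices. Define
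$$P_{l,j}=\frac{A+g_l\,\mathbb I\{j(l)=j\}}{l}\quad(l\le N),\qquad P_{N+1,j}=0.$$
The choice of $A$ ensures that $P_{l,j}\ge P_{l+1,j}$. A slice $I$ of feature $j$ and level $l$ receives
$$w^+(I)=\theta\,(P_{l,j}-P_{l+1,j})(I),\qquad w^-(I)=\theta A\,\mathbb I\{l=N\}.$$
We call $I$ *active for $k$* if $j\ne i(k)$ and $l\ge k$.

*Slices in Design II.* The second view of feature $j$ holds a single such partition, into at most $2/\kappa$ slices of length at most $\kappa$. A slice $I$ is *active for $k$* if it belongs to feature $j(k)$. In that case we set
$$w^0(I,M_k)=\theta\,(A+g_k(I)),\qquad w^0(M_k,I)=\theta A.$$

In both designs, a slice that is active for $k$ has length at most $\kappa_k$. Moreover
$$\sum_{I\text{ active for }k}w(I,M_k)\,\mathbb I_I=\theta(A'+g_k),\qquad\sum_{I\text{ active for }k}w(M_k,I)\,\mathbb I_I=\theta A'.\tag{6}$$
In Design II this is immediate, with $A'=A$. In Design I it holds with $A'=(q-1)A$, because the sum over levels telescopes and $j(k)\ne i(k)$.

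### B.3 A Lower Bound for Every Scoring Function

Fix $s$. The *rank* of a random point is the pair formed by its score and an independent uniform variable, and ranks are compared lexicographically. For independent points, the probability that the first rank exceeds the second is the expectation of $\varphi$ applied to their scores.

Let $R$ be the rank of $X$. Independently, let $R_k$ be the rank of a point drawn from $\mu(\cdot\mid M_k)$, for $1\le k\le N$. Define
$$\mathcal E=\{R_1<\dots<R_N\},\qquad C_0=\sum_{k<l,\ i(k)\ne i(l)}k\,\kappa_l.$$
For $k<l$ with $i(k)\ne i(l)$, the pairs $(M_k,M_l)$ and $(M_l,M_k)$ together contribute
$$\kappa_l\big(k+(l-k)\,\mathbb P\{R_k>R_l\}\big)$$
to $\underline C(s)$. Consecutive markers belong to different features, so pairs of markers contribute at least $C_0+\kappa_N\mathbb P(\mathcal E^c)$ in total.

By (6), the pairs formed by $M_k$ and its active slices contribute
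$$\theta\,\mathbb E\big[(A'+g_k(X))\,\mathbb I\{R>R_k\}+A'\,\mathbb I\{R<R_k\}\big].$$
All other terms are nonnegative. Therefore
$$\underline C(s)\ge C_0+\kappa_N\mathbb P(\mathcal E^c)+\theta\Big(NA'+\mathbb E\sum_kg_k(X)\,\mathbb I\{R>R_k\}\Big).\tag{7}$$

### B.4 An Upper Bound for One Scoring Function

Let $k_0(x)$ be the least minimizer of $k\mapsto G_k(x)$. Put $s_0(x)=k_0(x)$ if $x$ lies in no marker. Otherwise put $s_0(x)=k-\frac12$, where $k$ is the least index with $x\in M_k$.

We bound the minima in (2). Each is at most $\min(|I|,|J|)$, as is seen by taking $z$ very large or very small.

*Two markers, $k<l$.* For $(M_k,M_l)$, the choice $z=k$ gives at most $\mu(\mathcal O)$. For $(M_l,M_k)$, the minimum is at most $\kappa_l$. The total is at most $C_0+O(\kappa^2)$.

*A marker and an active slice.* Choose $z=k-\frac34$ for $(I,M_k)$ and $z=k-\frac14$ for $(M_k,I)$. The part of the cost coming from $M_k$ is at most $\mu(\mathcal O)$, and these pairs have total weight $O(\theta/\kappa_N)$. Outside the markers, whose union has mass $O(\kappa)$, the parts coming from $I$ are the masses of $I\cap\{k_0\ge k\}$ and $I\cap\{k_0<k\}$, respectively. By (6), the total is at most
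$$\theta\big(NA'+\mathbb E\min_kG_k(X)\big)+O(\theta\kappa+\theta\kappa^2/\kappa_N).$$

*A marker $M_k$ and a slice of level $l<k$ (Design I only).* There are $O(1/\kappa_l)$ such slices. Each pair has weight $O(\theta)$ and minimum at most $\kappa_k\le\rho\kappa_l$. The total is $O(\theta\rho)$.

*Two slices (Design I only).* Each pair has weight $O(\theta^2)$. There are $O(1/\kappa_N)$ slices, with total length $O(1)$. The total is $O(\theta^2/\kappa_N)$.

No other pair has positive weight, and every error term above is $O(\theta\omega)$. Thus
$$\overline C(s_0)\le C_0+\theta\big(NA'+\mathbb E\min_kG_k(X)\big)+O(\theta\omega).\tag{8}$$

### B.5 End of the Proof

Apply Lemma A.1 with $\zeta=\kappa^2\le\theta\omega$, and let $s$ be a $\beta$-median of the resulting forest. Set
$$W=\sum_kg_k(X)\,\mathbb I\{R>R_k\}-\min_kG_k(X),\qquad\nu=\#\{k:R_k<R\}.$$
Combining (7) and (8) and dividing by $\theta$ yields
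$$\omega^{-1}\,\mathbb P(\mathcal E^c)+\mathbb EW\le O(\omega).$$
We always have $|W|=O(1)$, and on $\mathcal E$ we have $W=G_\nu(X)-\min_kG_k(X)\ge0$. As soon as $\omega^{-1}\ge1+\sup|W|$, it follows that
$$\mathbb P(\mathcal E^c)+\mathbb E[W\,\mathbb I_{\mathcal E}]=O(\omega).$$
By (5),
$$\mathbb P\{\nu\ne(t(X)-1)q\}\le\alpha+O(\omega/\gamma).$$

Let $(X',R')$ be an independent copy of $(X,R)$, and define $\nu'$ using the same $R_1,\dots,R_N$. Since $\nu<\nu'$ implies $R<R'$,
$$D(s\mid t)\le2\,\mathbb P\{t(X)<t(X'),\ R>R'\}\le4\alpha+O(\omega/\gamma).$$
It therefore suffices to make $\omega$ smaller than $\gamma\varepsilon$ divided by a fixed polynomial in $qKm$.

In Design I, choose first $\rho$ and then $\kappa$ small enough. This gives $2q$ trees. In Design II, $\omega=\kappa^{1/2}$, so $1/\kappa$ can be taken polynomial in $qKm/(\gamma\varepsilon)$. The same is then true of $\Lambda$ and $1/\zeta$ in Lemma A.1. This gives $4q$ trees, with sizes and $1/\beta$ polynomially bounded. ∎

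## APPENDIX C
## TECHNICAL PROOFS

### C.1 Proof of Lemma 2.2

Given $s$, draw one point independently from each cell of positive mass, according to $\mu$, and give its score to the whole cell. The expected cost of pairs in distinct cells is unchanged. The cost of pairs within a cell becomes zero, which is a strict gain unless $s$ was almost everywhere constant there. Since the cells have finitely many rankings, the first two assertions follow.

Now suppose that $T_b(C)\le T_b(C')$ for all $b$, but $s(C)>s(C')$. If $\mu$ has no atoms, exchange the scores of two subsets of $C$ and $C'$ of equal positive mass. For $\sigma\ge\sigma'$ and $\tau\le\tau'$, we have
$$|\sigma'-\tau|+|\sigma-\tau'|\le|\sigma-\tau|+|\sigma'-\tau'|.$$
Hence the cost of comparisons with all other points does not increase. The cost of comparisons between the two subsets strictly decreases, because some tree separates $C$ from $C'$. This contradicts optimality.

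By the first paragraph, the optimal rankings of the cells depend only on their masses and on the values of the trees. The case where $\mu$ has atoms therefore reduces to the previous one. ∎

### C.2 Proof of Theorem 3.1

We may assume that $\varepsilon<1$ and, replacing $t$ by $\arctan t$, that $t$ is bounded. Choose $a>0$ such that
$$\mathbb P\{0<t(X')-t(X)\le2a\}\le\varepsilon/4.$$
Functions that are constant on the boxes of a finite grid are dense in $L^1(\mu)$. One of them, $t_1$, satisfies $\mathbb P\{|t-t_1|(X)>a\}\le\varepsilon/8$, and we may assume that its grid has at least two boxes. Number the boxes in nondecreasing order of $t_1$, and let $t_0(x)$ be the number of the box containing $x$. Then $D(t_0\mid t)\le\varepsilon/2$.

Divide the coordinates into $\lceil q/q_0\rceil\ge2$ nonempty blocks of size at most $q_0$. In block $i$, number the boxes of the induced grid, and let $n_i(x)$ be the number of the one containing $x$. Choose a coordinate $j$ of the block, with distribution function $F_j$, and define
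$$\xi_i(x)=2n_i(x)+F_j(x^{(j)}).$$
Each $\xi_i(X)$ has a continuous distribution. A step function of $\xi_i$ is a ranking tree that reads only block $i$.

With respect to the features $\xi_i$, the function $t_0$ is still a strict ranking of boxes. It is thus a winner-take-all rule with $\gamma=1$ and $\alpha=0$. Proposition B.1 provides two trees per block whose medians satisfy $D(s\mid t_0)\le\varepsilon/2$, and hence $D(s\mid t)\le\varepsilon$. For the last assertion, apply this to $t=\eta$ with accuracy $p(1-p)\varepsilon$, and use (1). ∎

### C.3 Proof of Theorem 3.2

Since $Bq_0<2q$, some feature $j$ is read by at most one tree $T$. Take $T=0$ if no tree reads it. Since $q_0<q$, there is a feature $j'\ne j$ that $T$ does not read.

For $a,b\in\{0,1\}$, let $X_{ab}$ be obtained from $X$ by adding $a/2$ to coordinate $j$ and $b/2$ to coordinate $j'$, modulo $1$. Each $X_{ab}$ is uniform, and changing $a$ or $b$ almost surely reverses its label.

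Let $s$ be a median. No tree other than $T$ distinguishes $X_{0b}$ from $X_{1b}$, and the comparison made by $T$ does not depend on $b$. By Lemma 2.2, almost surely either $s(X_{0b})\le s(X_{1b})$ for both $b$, or the reverse inequality holds for both $b$. In either case, some positive point among the four scores no higher than some negative one.

Every classifier obtained by thresholding $s$ therefore errs on one of the four points, so its error probability is at least $1/4$. As $p=1/2$, its true positive rate exceeds its false positive rate by at most $1/2$. Thus
$$\mathrm{AUC}(s)\le\int_0^1\min(1,u+\tfrac12)\,du=\tfrac78.\qquad∎$$

### C.4 Proof of Theorem 3.5

Take a finite-valued median $s$, and let $\bar s(x)=\mathbb E\,\varphi(s(x),s(X'))$ be its mid-rank. Put $s_K=\max(1,\lceil K\bar s\rceil)$. If several levels of $s$ of positive mass are merged by $s_K$, their mid-ranks differ by at most $1/K$, so their total mass is at most $2/K$. The newly tied pairs thus have mass at most $2/K$, and $d(s,s_K)\le1/K$.

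Let $t$ minimize $\Delta_\Sigma$ among scoring functions with values in $\{1,\dots,K\}$. A minimizer exists by the first argument of C.1. Comparison with $s_K$ shows that $t$ is a $1/K$-median. Define
$$f_r(x)=-\frac1{2B}\sum_b\mathbb E\big|\operatorname{sgn}(r-t(X'))-\operatorname{sgn}(T_b(x)-T_b(X'))\big|.$$
Grouping the trees by feature shows that $f_r$ has the additive form of Definition 3.3, with $m=BL$.

Fix $r\ne r'$ and let $E=\{t=r,\ f_r-f_{r'}<\gamma\}$. Change the value of $t$ on $E$ to $r'$. Pairs within $E$ remain tied, so the change in $\Delta_\Sigma$ is exactly
$$2\int_E(f_r-f_{r'})\,d\mu-\frac1B\sum_b\mathbb P\{X\in E,\ X'\in E,\ T_b(X)=T_b(X')\}.$$
Here the second term removes what the first counts for pairs within $E$. Pairs that $T_b$ does not tie cancel by symmetry.

The change is nonnegative by optimality. By the Cauchy–Schwarz inequality, each probability in the sum is at least $\mu(E)^2/L$. Hence $\mu(E)\le2L\gamma$, and a union bound over $(r,r')$ concludes the proof. ∎

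### C.5 Proof of Theorem 4.1

(i) Let $n(x)=\sum_j\mathbb I\{x^{(j)}>1/2\}$. For $i=0,\dots,q$, consider the additive function
$$\frac{2i\,n(x)-i^2}{3q}=\sum_{j=1}^q\frac{2i\,\mathbb I\{x^{(j)}>1/2\}-i^2/q}{3q}.$$
The largest of these is the one with $i=n(x)$, with margin $1/(3q)$. List the even indices before the odd ones. We obtain a rule $t$ of type $(q+1,2,1/(3q),0)$ with $D(t\mid\eta)=0$. Now apply Theorem 3.4 with accuracy $\varepsilon/4$, and use (1).

(ii) We use a theorem of Aspnes, Beigel, Furst and Rudich [13]: for $k<q$, the sign of a real polynomial of degree at most $k$ disagrees with parity on at least $\sum_{i\le(q-k-1)/2}\binom qi$ points of $\{0,1\}^q$. Every binomial coefficient is at most $2^q/\sqrt q$. The fraction of errors is therefore at least $\frac12-\frac{k+1}{2\sqrt q}$, a bound that is trivial for $k\ge q$.

Independently for each coordinate, draw one uniform value in $[0,1/2]$ and one in $(1/2,1]$. These values span a discrete cube, and a uniform vertex of this random cube has distribution $\mu$. A product set meets the cube in a subcube or not at all. Delete from $s$ the subcubes of codimension greater than $k$. This leaves a polynomial of degree at most $k$, and alters at most a fraction $S2^{-k-1}$ of the vertices.

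Consequently, at every threshold, the true positive rate of $s$ exceeds its false positive rate by at most $(k+1)/\sqrt q+S2^{-k}$. The same quantity bounds $\mathrm{AUC}(s)-1/2$. Take $k=\lceil\log_2(S\sqrt q)\rceil$. For an additive function, take $k=1$ and delete nothing. ∎

### C.6 Proof of Corollary 4.2

Take the forest $\Sigma=(T_1,\dots,T_{4q})$ of Theorem 4.1(i) with accuracy $\varepsilon/2$, and let $\beta$ be its tolerance. Let $P_0$ be the distribution of $(Z,Y)$, where $Z=(T_b(X))_b$ and $(X,Y)$ follows the parity model. Under $P_0$, the label is independent of each single coordinate $Z^{(b)}$.

Let $r_b$ be the mid-rank function of $Z^{(b)}$. It takes values in $[0,1]$, is strictly increasing on the support, and has mean $1/2$. Under $P_1$, let the coordinates of $Z$ be independent with the same marginals as under $P_0$, and let
$$P_1\{Y=+1\mid Z\}=\frac1{4q}\sum_br_b(Z^{(b)}).$$
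Set $P_+=(1-\lambda)P_0+\lambda P_1$ with $\lambda=\min(\beta,\varepsilon)/4$. Define $P_-$ in the same way, after reversing the label in $P_0$. Under both,
$$\mathbb P\{Y=+1\mid Z^{(b)}\}=\frac12+\frac{\lambda}{4q}\Big(r_b(Z^{(b)})-\frac12\Big),$$
which proves the first assertion.

Passing from $P_0$ to $P_\pm$ changes each Kendall distance by at most $2\lambda$. By Lemma 2.2, the minimum of $\Delta_\Sigma$ is attained by a function of $Z$. A median of the coordinates under $P_\pm$, composed with $(T_b)_b$, is therefore a $4\lambda$-median of $\Sigma$. Its AUC under $P_0$ is at least $1-\varepsilon/2$, and at most $\varepsilon/2$ after reversing the label.

All these distributions have $p=1/2$, so mixing with $P_1$ changes any AUC by at most $2\lambda\le\varepsilon/2$. This proves the second assertion. Finally, product sets and additive functions in $z$ pull back to product sets and additive functions in $x$. The third assertion thus follows from Theorem 4.1(ii). ∎
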